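# THE BIAS THAT ADAM DOES NOT CORRECT: RESHUFFLING, EXACT INITIALIZATION, AND A DIMENSION THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonsmooth nonconvex guarantees for Adam now cover its bias-corrected update. They still assume a fresh unbiased gradient at every step, whereas implementations pass through the data in shuffled epochs. We show that the guarantees fail under shuffling, and we identify when convergence can be recovered. For every horizon and every choice of hyperparameters with $\beta_1\ge1/2$, there are two Lipschitz functions on $\mathbb R^4$, with convex average, on which reshuffled Adam makes no progress. This failure depends on the exact initialization of the optimizer state. After an exponentially small random perturbation of that state, an entropy argument bounds the sampling bias by $O(nG\sqrt{d(1-\beta_1)})$ for $n$ components that are $G$-Lipschitz on $\mathbb R^d$. This gives a finite-time stationarity guarantee without smoothness or convexity. Conversely, the perturbed method still fails once $d(1-\beta_1)$ exceeds a squared logarithm. For fixed $n$, convergence therefore has a threshold at $d(1-\beta_1)\approx1$, and the iteration complexity is linear in $d$, both up to logarithms.

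## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) is routinely applied to objectives that are neither smooth nor convex. The discounted-to-nonconvex conversion (DTNC) accounts for its success there: small discounted regret implies an optimal, dimension-free stationarity rate (Cutkosky et al., 2023; Zhang & Cutkosky, 2024; Ahn & Cutkosky, 2024).

A continuing goal is to make this theory describe the optimizer that is actually run. Anonymous (2026) restores the bias-correction factors, which compensate for starting the moment estimates at zero. The regret bound in that work requires no independence between gradients, so it remains true for shuffled data. Only the conversion to stationarity uses unbiased sampling. This suggests a question: does bias-corrected Adam converge when each example is used once per epoch?

The answer has three parts.

1. **With exact initialization, no finite-time guarantee holds** (Theorem 5.2). Adam can stall for any prescribed time in dimension four, with two examples and a convex objective. Clipping, random step scaling and model averaging do not help.
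2. **A negligible perturbation of the initial state restores convergence** (Theorem 7.1). With no other change, Adam attains the usual $\varepsilon^{-7/2}$ rate up to a factor $n^2d$.
3. **The dependence on dimension is necessary** (Theorem 7.2). The perturbed method needs $\Omega(d)$ steps, and it needs $1-\beta_1=\tilde O(1/d)$.

One mechanism underlies all three results. Shuffling biases the gradient when the iterate carries information about which examples have been used. Writing that information at randomly scaled steps produces entropy, and momentum removes only $O(d(1-\beta_1))$ entropy per step. An exactly initialized state escapes this constraint because its differential entropy is $-\infty$.

## 2 Related Work

**Adam and discounted regret.** Beyond the works above, Xie et al. (2026) allow more general momentum parameters, and Liu (2026) analyzes unclipped, bias-corrected Adam with random scaling. These results use unbiased gradients. Reddi et al. (2018) give counterexamples driven by the second-moment normalization. Our mechanism is different, and it also defeats heavy-ball momentum. Zhang et al. (2022; 2026) prove convergence results for Adam on smooth finite sums, including under reshuffling. Their bounds depend on the smoothness constant, which DTNC bounds do not.

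**Shuffling without smoothness.** Pauwels (2021), Xiao et al. (2023) and Josz et al. (2024) obtain asymptotic results for nonsmooth nonconvex sums. Koren et al. (2022) and Liu & Zhou (2025) give finite-time rates for convex components. The closest precedent for our lower bounds is Koren et al. (2022), who encode past examples in the SGD iterate, in exponential dimension. We borrow that idea. In their setting, a smaller step size restores convergence. In ours, no step size does.

**Entropy methods.** Maclaurin et al. (2015) observe that momentum discards $\log_2(1/\beta_1)$ bits per parameter per step. Russo & Zou (2016) control adaptive bias through mutual information. The principle that small entropy increments force near-invariance is known for random walks (Benjamini et al., 2015). We apply it to the optimizer state.

## 3 Background and Preliminaries

**Assumption 3.1.** $F=\frac1n\sum_{i=1}^nf_i$, where $n\ge2$, each $f_i:\mathbb R^d\to\mathbb R$ is continuously differentiable and $G$-Lipschitz, and $F(x_0)-\inf F\le\Delta$.

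An *epoch order* $i_1,i_2,\dots$ is a concatenation of permutations of $[n]$, independent of the algorithm's other randomness. Random reshuffling, single shuffling and cyclic order are examples. We use the stationarity measure

$$\|\nabla F(x)\|^{[\lambda]}:=\inf_{y:\ \mathbb Ey=x}\Big\{\|\mathbb E\nabla F(y)\|+\lambda\,\mathbb E\|y-x\|^2\Big\},$$

where $y$ ranges over random vectors.

### 3.1 Adam and its initialization

Write $a:=1-\beta_1$. Throughout, $\beta_1,\beta_2\in[1/2,1)$ and $\eta,\epsilon>0$. With $g_t=\nabla f_{i_t}(x_t)$, the update is

$$m_t=\beta_1m_{t-1}+ag_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\|g_t\|^2,$$

$$z_{t+1}=-\mathrm{clip}_D\Big(\frac{\eta\,\hat m_t}{\sqrt{\hat v_t}+\epsilon}\Big),\qquad x_{t+1}=x_t+\rho_{t+1}z_{t+1}.$$

Here $\hat m_t=m_t/(1-\beta_1^t)$, $\hat v_t=v_t/(1-\beta_2^t)$, the $\rho_t$ are independent $\mathrm{Exp}(1)$ variables, and $\mathrm{clip}_D$ projects onto the ball of radius $D$. We set $z_1=0$. The model average $\bar x_t$ is the average of $x_1,\dots,x_t$ with weights proportional to $\beta_1^{t-s}$.

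*Exact initialization* means $(x_1,m_0,v_0)=(x_0,0,0)$. *Dither $\iota$* means that an independent uniform variable on $[0,\iota]$ is added once to each coordinate of this triple.

To collect logarithms, let $K\ge10$ be any upper bound on $n,d,T$, on the quantities $G,\Delta,\eta,\epsilon,D,1-\beta_1,1-\beta_2$, and on their reciprocals.

**Remark 3.2 (Scope).** The lower bounds allow arbitrary hyperparameters in the ranges above. They also hold without clipping, in which case $D$ is omitted from the definition of $K$, and for coordinate-wise Adam. The upper bounds concern the displayed vector form under the *standard tuning*:

$$1-\beta_2=ra\ \text{ for fixed } r\in(0,1),\qquad \eta=D/\sqrt a,\qquad \epsilon\le G,\qquad n\mid T.$$

The symbol $\lesssim$ hides constants depending only on $r$.

We use one result from Anonymous (2026, Theorem 7.1, Part I). Its proof is uniform in the comparator and requires no independence.

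**Fact 3.3.** *Let $g_t$ be any random vectors with $\|g_t\|\le G$. Let $z_t^0$ be the increments computed from them with $m_0=0$, $v_0=0$ and the standard tuning. There is $T_0\lesssim a^{-1}\log(2/a)$ such that, for $t\ge T_0$,*

$$\mathbb E\max_{\|u\|\le D}\sum_{s=1}^t\beta_1^{t-s}\langle g_s,z_s^0-u\rangle\lesssim \frac{DG}{\sqrt a}.$$

## 4 Stationarity Decomposition and Two Challenges

Define the sampling error and its moving average by

$$e_t:=g_t-\nabla F(x_t),\qquad b_t:=\beta_1b_{t-1}+ae_t.$$

The auxiliary variable $b_0$ is independent and uniform on $[0,\iota]^d$. It appears only in the analysis.

**Proposition 4.1 (Stationarity, intermediate form).** *Under Assumption 3.1, the standard tuning and $0\le\iota\le K^{-20}$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar x_t)\|^{[\lambda]}\lesssim\frac{\Delta}{DT}+G\sqrt a+\frac{\lambda D^2}{a^2}+\frac{G\log K}{aT}+\mathcal B_T,$$

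*where the sampling bias is*

$$\mathcal B_T:=\frac1{DT}\Big|\sum_{t=1}^T\mathbb E\langle e_t,z_t\rangle\Big|+\frac1T\sum_{t=1}^T\mathbb E\|b_t\|.$$

The proof is in Appendix A. Sampling with replacement gives $\mathcal B_T\lesssim G\sqrt a$. Epoch orders create two difficulties.

**Challenge 1: the iterate can record the order.** An example that has just been used cannot recur within the epoch. If $x_t$ identifies that example, the remaining examples can all give a misleading gradient while the average over $[n]$ stays correct.

**Challenge 2: cancellation within an epoch requires regularity.** Let $R_t(x):=\sum_{s\le t}(\nabla f_{i_s}(x)-\nabla F(x))$. Complete epochs cancel, so $R_0=R_T=0$. After $j$ steps of an epoch, $\|R_t\|\le2Gj(n-j)/n\le nG/2$. Since $e_t=R_t(x_t)-R_{t-1}(x_t)$, Abel summation gives, for any vectors $c_t$,

$$\sum_{t=1}^T\langle e_t,c_{t-1}\rangle=\sum_{t=1}^{T-1}\Big[\langle R_t(x_t),c_{t-1}-c_t\rangle+\langle R_t(x_t)-R_t(x_{t+1}),c_t\rangle\Big].\tag{1}$$

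Without a smoothness bound, $R_t(x_t)-R_t(x_{t+1})$ can have order $nG$, however short the step is.

## 5 Failure under Exact Initialization

**Definition 5.1.** Adam *stalls* on an instance if, with probability at least $0.9$, the following hold simultaneously for all epoch orders:

- $F(x_t)\ge F(x_0)-1/K$ for every $t\le T$.
- Every $x$ in the convex hull of $x_1,\dots,x_T$ satisfies $\|\nabla F(x)\|^{[\lambda]}\ge\min\{1/2,\lambda\Delta^2/16\}$ for every $\lambda>0$.

**Theorem 5.2 (No finite-time guarantee).** *Fix $n\ge2$, $\Delta>0$, a horizon $T$ and any hyperparameters. There is an instance of Assumption 3.1 with $d=4$, $G=3n$, infinitely differentiable components and convex $F$, on which exactly initialized Adam stalls.*

The hyperparameters may depend on $n,d,G,\Delta,\lambda$ and $T$, so no tuning yields a guarantee over this class. Other values of $G$ follow by rescaling the components and $\epsilon$ together. By contrast, tuned Adam converges on the whole class when it samples with replacement (Anonymous, 2026, Theorem 7.2).

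**Proof sketch.** Along the trajectory, $F$ equals a height coordinate $\xi$. Two further coordinates $y\in\mathbb R^2$ serve as memory. Example $i$ pushes $y$ in the direction of angle $\xi/w+2\pi i/n$, where $w$ is tiny.

If the momentum in $\xi$ is zero, the next iterate lies on the helicoid $\arg y=\xi/w+2\pi i/n$ *regardless of the step length*. Random scaling therefore cannot hide $i$. On this helicoid, the other examples report a false slope in $\xi$, and example $i$ compensates for them.

The false slopes keep the momentum in $\xi$ at zero, except for one uphill step per epoch. The memory is reused by writing each record at a much larger scale than the previous one. Appendix B gives the full proof.

## 6 Sampling-Bias Bound by Entropy

We now dither the initial state. Throughout this section, assume the standard tuning and

$$e^{-aT}\le\iota\le K^{-20}.\tag{2}$$

In particular, $aT\ge20\log K$. Condition on the order, and consider the state just before and just after the $t$-th gradient is processed:

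$$Y_t^-:=(x_t,m_{t-1},v_{t-1},b_{t-1}),\qquad Y_t:=(x_t,m_t,v_t,b_t).$$

Let $H$ denote differential entropy. The entropy produced by the next random step is $\sigma_t:=H(Y_{t+1}^-)-H(Y_t)$.

**Lemma 6.1 (Entropy budget).** $\sum_{t=1}^{T-1}\sigma_t\lesssim daT$.

The reason is that processing a gradient contracts volume by exactly $\beta_1^{2d}\beta_2$, however irregular the gradient field is.

**Lemma 6.2 (Near-invariance).** *If $q$ and $p$ are the densities of $Y_t$ and $Y_{t+1}^-$, then $\|\sqrt p-\sqrt q\|_{L^2}^2\le2\sigma_t$.*

Thus a typical step barely changes the *law* of the state when $da$ is small. This replaces smoothness in (1).

**Proposition 6.3 (Sampling bias).** *Under Assumption 3.1, the standard tuning and (2), every epoch order satisfies*

$$\boxed{\mathcal B_T\lesssim nG\sqrt{d(1-\beta_1)}.}$$

These three statements are proved in Appendix C.

## 7 Final Stationarity Bounds

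**Theorem 7.1 (Convergence below the threshold).** *Under Assumption 3.1, the standard tuning and (2), every epoch order satisfies*

$$\boxed{\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar x_t)\|^{[\lambda]}\lesssim\frac\Delta{DT}+nG\sqrt{da}+\frac{\lambda D^2}{a^2}+\frac{G\log K}{aT}.}$$

*In particular, let $0<\varepsilon\le G$, and choose $a=\varepsilon^2/(n^2dG^2)$ and $D=a\sqrt{\varepsilon/\lambda}$. The left side is then $O_r(\varepsilon)$ whenever $0<\iota\le K^{-20}$ and*

$$T\ge n^2d\,\Big(\Delta\lambda^{1/2}G^2\varepsilon^{-7/2}+G^3\varepsilon^{-3}\log(1/\iota)\Big).$$

*Proof.* Insert Proposition 6.3 into Proposition 4.1. For the stated choices, $aT\ge(G/\varepsilon)\log(1/\iota)$. Hence (2) holds, and each of the four terms is at most $\varepsilon$. □

**Theorem 7.2 (Failure above the threshold).** *There are an absolute constant $C\ge20$ and a constant $C_n$ depending only on $n$ with the following property. Fix $\Delta,T$, any hyperparameters, $G=Cn$ and a dither $0\le\iota\le K^{-C}$. If*

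$$d\ge C_n\min\Big\{T,\ \frac{\log^2K}{1-\beta_1}\Big\},$$

*then Adam stalls on some instance of Assumption 3.1 with convex $F$.*

The proof, in Appendix D, uses many memory planes at a single scale. A weak convex penalty erases each plane in $\tilde O(1/a)$ steps, after which it can be reused.

Fix $n,\Delta,\lambda$, $G=Cn$ and a sufficiently small accuracy, and take $\iota=K^{-C}$. Both theorems then apply to the same algorithm. It succeeds in $O(d\log K)$ steps with $d(1-\beta_1)$ a small constant. Conversely, every successful tuning has $T=\Omega(d)$ and $d(1-\beta_1)=O(\log^2K)$.

## 8 DISCUSSION

Adam's discounted regret bound survives shuffling, but its stationarity guarantee does not. Bias correction repairs the mean of the zero-initialized moment estimates, while the state remains infinitely precise. Once that precision is limited, the product $d(1-\beta_1)$ determines whether the iterate can keep recording its data order.

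**Limitations.** The threshold is sharp up to logarithms for fixed $n$ and fixed accuracy. We do not determine the optimal dependence on $n$, or the exact bias below the threshold. Theorem 5.2 uses scales that are doubly exponentially small in $T$, whereas Theorem 7.2 needs only inverse-polynomial scales. Both are worst-case constructions. Theorem 7.1 retains clipping and random scaling, and it perturbs the moments as well as the parameters. We do not know whether perturbing the parameters alone suffices.

## A Proof of Proposition 4.1 (Intermediate Bound)

A superscript $0$ denotes a quantity computed from the same gradients with zero initial moments. Since clipping is nonexpansive and $\iota\le K^{-20}$,

$$\|z_t-z_t^0\|\le\eta\Big(\frac{\iota\sqrt d}{a\epsilon}+\frac G{\epsilon^2}\sqrt{\frac{\iota}{1-\beta_2}}\Big)\le Da,\qquad\iota\sqrt d\le\min\{D,aG\}.\tag{3}$$

Multiplying the maximal regret in Fact 3.3 by $a$ gives

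$$a\sum_{s\le t}\beta_1^{t-s}\langle g_s,z_s^0\rangle+D\|m_t^0\|.$$

This is always at most $2DG$, and its expectation is $\lesssim DG\sqrt a$ for $t\ge T_0$. Sum over $t$, using $a\sum_{t=s}^T\beta_1^{t-s}=1-\beta_1^{T-s+1}$ and (3):

$$D\sum_t\mathbb E\|m_t^0\|\le-\sum_t\mathbb E\langle g_t,z_t\rangle+O_r\Big(DGT\sqrt a+\frac{DG\log K}a\Big).\tag{4}$$

For $t\ge2$, integration by parts in $\rho_t$ gives the identity of Zhang & Cutkosky (2024):

$$\mathbb E\langle\nabla F(x_t),z_t\rangle=\mathbb E[F(x_t)-F(x_{t-1})].$$

Hence the first term on the right of (4) is at most $\Delta+DG+|\sum_t\mathbb E\langle e_t,z_t\rangle|$.

Let $y_t=x_S$, where $\Pr(S=s)\propto\beta_1^{t-s}$ on $[t]$. Conditionally on the trajectory, $y_t$ has mean $\bar x_t$, and

$$(1-\beta_1^t)\,\mathbb E_S\nabla F(y_t)=m_t^0-b_t+\beta_1^tb_0.$$

Therefore $\|\mathbb E_S\nabla F(y_t)\|\le\|m_t^0\|+\|b_t\|+2G\beta_1^t$. Also,

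$$\mathbb E\|y_t-\bar x_t\|^2\le\mathbb E\|y_t-x_t\|^2\le2D^2\,\mathbb E(t-S)^2\le4D^2/a^2.$$

Average these two estimates over $t$ and apply (4). □

## B Proof of Theorem 5.2 (Exact Initialization)

**Step 1 (step matrices).** Write $\beta=\beta_1$, $p_t=m_t/a$ and $\tau_t=(1-\beta^t)/a$. Then

$$p_t=\beta p_{t-1}+g_t,\qquad x_{t+1}=x_t-\Gamma_tp_t.$$

The matrix $\Gamma_t$ is diagonal, and it is scalar for the vector form. Each diagonal entry equals

$$\frac{\rho_{t+1}\eta}{\tau_tN_t}\times(\text{a clipping factor in }(0,1]),\tag{5}$$

where $N_t=\sqrt{\hat v_t}+\epsilon$ is the denominator for that coordinate.

With probability at least $0.99$, all of $\rho_2,\dots,\rho_{T+1}$ lie in $[1/(200T),\log(200T)]$. We work on this event. For $O(n)$-Lipschitz components, all diagonal entries then lie in $[1/L,L]$, for some deterministic $L=K^{O(1)}$.

**Step 2 (the objective).** Let $c=\min\{1/(4L),\Delta/16,1/(4K)\}$. Let $\Phi(\zeta,\xi)$ be the convolution of $\max\{\zeta,\xi,-\Delta/2\}$ with a smooth symmetric probability density supported in the ball of radius $c/8$.

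The function $\Phi$ is convex and $1$-Lipschitz, and $\Phi\ge\max\{\xi,-\Delta/2\}$. It equals $\zeta$ near $(c,0)$. It equals $\xi$ near every point with $\zeta\le-c$ and $\xi\ge-c/4$.

Moreover, $\partial_\zeta\Phi+\partial_\xi\Phi$ is nonnegative everywhere and equals $1$ where $\xi\ge-3\Delta/8$. Suppose $x$ has $\xi\ge-c/4$, and a random point lies farther than $\Delta/4$ from $x$ with probability $q$. The expression defining the stationarity measure is then at least

$$(1-q)/\sqrt2+q\lambda\Delta^2/16.$$

We start at $(\zeta,\xi)=(c,0)$. Both parts of Definition 5.1 will follow once we show that $\xi_t\ge-c/4$ for all $t\le T$.

**Step 3 (writing and reading).** Choose a smooth $2\pi$-periodic function $P:\mathbb R\to[0,1]$ with

$$P=1\text{ on }[-2/n,2/n],\qquad\sum_{i=1}^nP(\theta+2\pi i/n)=1.$$

Such a function is obtained by mollifying the periodic indicator of $[-\pi/n,\pi/n]$. Let $Q$ be the periodic, mean-zero primitive of $nP-1$. Then $|Q'|\le n-1$, $|Q|\le4\pi$ and $\sum_iQ(\theta+2\pi i/n)=0$.

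For $y\in\mathbb R^2$ and $u(\theta)=(\cos\theta,\sin\theta)$, define

$$\mathsf W_i^\kappa(\xi,y)=-\kappa\big\langle u(\xi/\kappa^2+2\pi i/n),y\big\rangle,$$

$$\mathsf R_i^\kappa(\xi,y)=\kappa^2Q(\xi/\kappa^2+2\pi i/n-\arg y)\qquad(y\ne0).$$

Both families sum to zero over $i$. Say that $(\xi,y)$ *records $i$ at scale $\kappa$* if $\xi/\kappa^2+2\pi i/n-\arg y$ is within $1/n$ of $2\pi\mathbb Z$. In that case the partition identity for $P$ gives

$$\partial_\xi\mathsf R_j^\kappa(\xi,y)=-1\qquad\text{for all }j\ne i.\tag{6}$$

Set $A_t=0$ on the first step of an epoch, $A_t=1+1/\beta$ on the last, and $A_t=1$ otherwise. The recursion $p_t^*=\beta p_{t-1}^*+\mathbf 1_{t>1}-A_t$, with $p_0^*=0$, has the solution

$$p_t^*=-1/\beta\ \text{ if }n\mid t,\qquad p_t^*=0\ \text{ otherwise}.\tag{7}$$

**Step 4 (the components).** Set $\kappa_T=\kappa$ and $\kappa_{t-1}=\kappa_t^4$. Below, $O(\cdot)$ hides constants independent of $\kappa$, and $\kappa$ is chosen sufficiently small at the end.

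Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[1/(4L),4L]$, and supported in $[1/(8L),8L]$. Define

$$f_i(\zeta,\xi,y)=\Phi(\zeta,\xi)+\sum_{t=1}^T\chi\Big(\frac{\|y\|}{\kappa_{t-1}}\Big)\Big[A_t\mathsf R_i^{\kappa_{t-1}}(\xi,y)+\mathsf W_i^{\kappa_t}(\xi,y)\Big].$$

Start at $y=(\kappa_0,0)$. The components are infinitely differentiable, their average is $\Phi$, and the initial gap is at most $\Delta$.

The summands have disjoint supports. On the support of summand $t$:

- The reading term has value $O(\kappa_{t-1}^2)$ and $y$-gradient $O(\kappa_{t-1})$.
- The writing term has value $O(\kappa_t\kappa_{t-1})$, $\xi$-derivative $O(\kappa_t^3)$, and $y$-gradient of norm $\kappa_t$.
- The cutoff has gradient $O(1/\kappa_{t-1})$.

Since $A_t\le3$, we obtain $\|\nabla f_i\|\le1+3(n-1)+O(\kappa)\le3n$.

**Step 5 (the trajectory).** We prove the following statements by induction on $t$.

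1. $\|y_t\|/\kappa_{t-1}\in[1/(2L),2L]$.
2. Unless $t$ begins an epoch, $(\xi_t,y_t)$ records $i_{t-1}$ at scale $\kappa_{t-1}$.
3. $\xi_t\ge-c/4$, and $\zeta_t\le-c$ if $t\ge2$.

They hold at $t=1$. Assume that they hold through time $t$, and put $\theta_t=\xi_t/\kappa_t^2+2\pi i_t/n$.

By statement 1, only summand $t$ is active at $x_t$, and its cutoff is locally equal to $1$. Either $A_t=0$, or $i_t\ne i_{t-1}$ and (6) applies. Hence

$$g_t^\xi=\mathbf 1_{t>1}-A_t+O(\kappa_t^3),\qquad g_t^y=-\kappa_tu(\theta_t)+O(\kappa_t^4).$$

The same formulas hold at earlier times, at smaller scales. Summing them gives

$$p_t^\xi=p_t^*+O(\kappa_t^3),\qquad p_t^y=-\kappa_tu(\theta_t)+O(\kappa_t^4).\tag{8}$$

On the $y$-plane, $\Gamma_t=\gamma(I+O(\kappa))$ for some $\gamma\in[1/L,L]$. This is immediate for the vector form. For the coordinate-wise form, both denominators are $\epsilon+O(\kappa)$, and neither coordinate is clipped. Therefore

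$$y_{t+1}=\gamma\kappa_t\big(u(\theta_t)+O(\kappa)\big),$$

which proves statement 1 at time $t+1$.

If $n\nmid t$, then (7) and (8) give $(\xi_{t+1}-\xi_t)/\kappa_t^2=O(\kappa_t)$. Together with $\arg y_{t+1}=\theta_t+O(\kappa)$, this proves statement 2.

Since $p_s^*\le0$ for all $s$, we have $\xi_{t+1}\ge-O(\kappa^3)\ge-c/4$. Finally, $p_s^\zeta=\beta^{s-1}>0$ for $s\le t$, so $\zeta_{t+1}\le\zeta_2\le c-1/L\le-c$. This proves statement 3, and Step 2 completes the proof. □

## C Proofs for Section 6 (Sampling Bias)

**Proof of Lemma 6.1.** The map from $Y_t^-$ to $Y_t$ is

$$(x,m,v,b)\mapsto\big(x,\ \beta_1m+ag(x),\ \beta_2v+(1-\beta_2)\|g(x)\|^2,\ \beta_1b+a(g-\nabla F)(x)\big),$$

where $g=\nabla f_{i_t}$. It is a bijection. By Fubini's theorem, it multiplies Lebesgue measure by $\beta_1^{2d}\beta_2$.

The map from $Y_t$ to $Y_{t+1}^-$ is $S_{\rho_{t+1}}$, where

$$S_\rho(x,m,v,b)=(x+\rho z_{t+1}(m,v),m,v,b).$$

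The maps $S_\rho$ preserve Lebesgue measure and satisfy $S_\rho S_{\rho'}=S_{\rho+\rho'}$. Thus every state has a bounded density. It also has finite second moments, so its entropy is finite. Telescoping gives

$$\sum_{t=1}^{T-1}\sigma_t=H(Y_T)-(3d+1)\log\iota+T\log\frac1{\beta_1^{2d}\beta_2}.$$

Each coordinate of $Y_T$ has variance at most $K^{O(1)}$, so $H(Y_T)\lesssim d\log K$. By (2), all three terms are $\lesssim daT$. □

**Proof of Lemma 6.2.** Let $q_\rho$ be the density of $S_\rho Y_t$, so that $q_0=q$ and $p=\mathbb E_\rho q_\rho$. Every $q_\rho$ has entropy $H(Y_t)$. Hence

$$\sigma_t=\mathbb E_\rho\mathrm{KL}(q_\rho\|p)\ge\mathbb E_\rho\|\sqrt{q_\rho}-\sqrt p\|_2^2.$$

Let $\rho'$ be an independent copy of $\rho$. Then $|\rho-\rho'|$ is again $\mathrm{Exp}(1)$. The group property and measure preservation give

$$\mathbb E\|\sqrt{q_\rho}-\sqrt q\|_2^2=\mathbb E\|\sqrt{q_\rho}-\sqrt{q_{\rho'}}\|_2^2\le2\,\mathbb E\|\sqrt{q_\rho}-\sqrt p\|_2^2\le2\sigma_t.$$

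The first inequality holds because the middle expression is twice the variance of the $L^2$-valued variable $\sqrt{q_\rho}$. Squared Hellinger distance is convex in each density, so $\|\sqrt p-\sqrt q\|_2^2\le2\sigma_t$. □

**Lemma C.1 (Movement).** *Pathwise, $\sum_{t=1}^{T-1}\|z_{t+1}-z_t\|\lesssim DT\sqrt a$.*

*Proof.* By (3), we may assume zero initial moments. The term $t=1$ is at most $D\le DT\sqrt a$. For $t\ge2$, put

$$a_t=\frac a{1-\beta_1^t},\qquad a_t'=\frac{1-\beta_2}{1-\beta_2^t}.$$

Then $ra_t\le a_t'\le a_t\le\min\{2/3,a+1/t\}$, so $\sum_ta_t\lesssim aT$. Jensen's inequality gives $\|\hat m_t\|^2\le\hat v_t/r$.

Let $N_t=\sqrt{\hat v_t}+\epsilon$ and $V_t=\hat v_t+\epsilon^2\le N_t^2$. Since $V_t=(1-a_t')V_{t-1}+a_t'(\|g_t\|^2+\epsilon^2)$,

$$\sum_{t\ge2}\frac{a_t'\|g_t\|^2}{V_t}\le\sum_{t\ge2}\log\frac{V_t}{(1-a_t')V_{t-1}}\lesssim\log K+aT\lesssim aT.\tag{9}$$

Also, $N_t\ge\sqrt{1-a_t'}\,N_{t-1}$ and $\epsilon\le N_t\le G+\epsilon$. The total variation of $\log N_t$ is therefore $\lesssim aT$.

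Clipping is nonexpansive, and $\|\mathrm{clip}_D(\alpha u)-\mathrm{clip}_D(u)\|\le D|\log\alpha|$ for $\alpha>0$. Using $\hat m_t-\hat m_{t-1}=\frac{a_t}{1-a_t}(g_t-\hat m_t)$, we obtain

$$\|z_{t+1}-z_t\|\le3\eta a_t\Big(1+\frac{\|g_t\|^2}{V_t}+r^{-1/2}\Big)+D\Big|\log\frac{N_t}{N_{t-1}}\Big|.$$

Sum over $t$, and use (9) and $\eta a=D\sqrt a$. □

**Proof of Proposition 6.3.** Let $c_t$ be a bounded function of $(m_t,v_t,b_t)$. View $\varphi=\langle R_t(x),c_t\rangle$ as a function of the state. The random step changes only $x$, so Cauchy–Schwarz and Lemma 6.2 give

$$|\mathbb E\langle R_t(x_t)-R_t(x_{t+1}),c_t\rangle|\le\|\sqrt p-\sqrt q\|_2\,\|\varphi(\sqrt p+\sqrt q)\|_2\le nG\sqrt{2\sigma_t\,\mathbb E\|c_t\|^2}.$$

Insert this into (1) and apply Lemma 6.1:

$$\Big|\sum_{t=1}^T\mathbb E\langle e_t,c_{t-1}\rangle\Big|\lesssim nG\Big[\Big(daT\sum_{t<T}\mathbb E\|c_t\|^2\Big)^{1/2}+\sum_{t<T}\mathbb E\|c_t-c_{t-1}\|\Big].\tag{10}$$

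Taking $c_t=z_{t+1}$ and using Lemma C.1 bounds the first term of $\mathcal B_T$ by $O_r(nG\sqrt{da})$.

For the second term, take $c_t=b_t$ and let $M^2=\frac1T\sum_{t=1}^T\mathbb E\|b_t\|^2$. We have $\|b_0\|\le aG$, $\|b_t\|\le2G$ and $\|b_t-b_{t-1}\|\le4aG$. Sum the identity

$$\|b_t\|^2-\beta_1^2\|b_{t-1}\|^2=2a\beta_1\langle e_t,b_{t-1}\rangle+a^2\|e_t\|^2,$$

take expectations, and apply (10). Dividing by $aT$ gives

$$M^2\lesssim nG\sqrt{da}\,M+naG^2.$$

Hence $M\lesssim nG\sqrt{da}$. Both estimates hold for every fixed order, so they also hold for random orders. □

## D Proof of Theorem 7.2 (Failure with Dither)

We reuse Steps 1–3 of Appendix B. Set $\kappa=K^{-C_1}$ and $w=\kappa^2$, where $C_1$ is a large absolute constant. Taking $C\ge6C_1$ ensures that $\iota\le\kappa^6$. In expressions $O(\kappa^j)$ below, the hidden factor is a power of $K$ whose exponent is absolute and independent of $C_1$.

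**Step 1 (the components).** Let $B$ be the least multiple of $2n$ that is at least $\min\{T,C_n'\log^2K/a\}$, with $C_n'$ chosen below. For large $C_n$, we have $d\ge4B+2$. Use coordinates $\zeta,\xi$ and planes $y^k\in\mathbb R^2$, indexed by $k$ modulo $2B$. The components ignore any remaining coordinates.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define

$$\omega_k(y)=\chi\Big(\frac{\|y^{k-1}\|}{2w}\Big)\Big[1-\chi\Big(\frac{\|(y^k,\dots,y^{k+B-1})\|}{w}\Big)\Big].$$

Call $y^k,\dots,y^{k+B-1}$ the *window* of $k$. For distinct $k,k'$, either $y^{k-1}$ lies in the window of $k'$, or $y^{k'-1}$ lies in the window of $k$. Hence at most one $\omega_k$ is nonzero at any point.

Let $\Psi(y)=\mu\|y\|^2/2$ for $\|y\|\le1/\mu$, extended radially with slope $1$. The value of $\mu$ is fixed in Step 2. Put

$$f_i=\Phi(\zeta,\xi)+\Psi(y)+\sum_k\omega_k(y)\Big[A_k\mathsf R_i^\kappa(\xi,y^{k-1})+\mathsf W_i^\kappa(\xi,y^k)\Big].$$

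The average is the convex function $\Phi+\Psi$.

Where $\omega_k>0$, we have $\|y^{k-1}\|>2w>\|y^k\|$. Up to absolute constants, the bracket is then bounded by $w$, its gradient by $n$, and $\nabla\omega_k$ by $1/w$. Thus every $f_i$ is $Cn$-Lipschitz.

Let $x_0$ have $(\zeta,\xi)=(c,0)$, $y^0=(\kappa,0)$, and all other coordinates zero. We prove the following statements by induction on $t$.

1. $\|y_t^{t-1}\|/\kappa\in[1/(2L),2L]$.
2. Unless $t$ begins an epoch, $(\xi_t,y_t^{t-1})$ records $i_{t-1}$ at scale $\kappa$.
3. $\xi_t\ge-c/4$, and $\zeta_t\le-c$ if $t\ge2$.
4. The restrictions of $x_t$ and $p_{t-1}$ to the window of $t$ have norm at most $\kappa^4$, and $\mu\|y_t\|\le\kappa^{1/2}$.

They hold at $t=1$. Assume that they hold through time $t$.

For each $s\le t$, we then have $\omega_s=1$ near $x_s$. By (6),

$$g_s^\xi=\mathbf 1_{s>1}-A_s+O(\kappa^3),\qquad g_s^\zeta=\mathbf 1_{s=1}.$$

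The gradient on plane $k$ is $\mu y_s^k$ plus an *impulse* of size $O(\kappa)$. The impulse vanishes unless $s\equiv k$ (writing) or $s\equiv k+1$ (reading).

**Step 2 (step sizes).** For the vector form, $\|g_s\|\le3$, and $\|g_s\|\ge1/2$ on the first step of every epoch. Since $\beta_2\ge1/2$, this gives $\hat v_s\ge1/(4n2^n)$. Set $\bar N=1+\epsilon$ in this case. For the coordinate-wise form, set $\bar N=\epsilon$.

In both cases, the denominator of every $y$-coordinate satisfies $c_n\bar N\le N_s\le4\bar N$, where $c_n\in(0,1]$ depends only on $n$. Define the deterministic quantities

$$\bar\eta=\frac{\eta\log(200T)}{c_n\bar N},\qquad\mu=\frac a{4\bar\eta}\le K^{O(1)}.$$

By (5), the step $\gamma_s$ of any $y$-coordinate satisfies $\gamma_s\tau_s\le\bar\eta$. When clipping is inactive, it also satisfies $\gamma_s\tau_s\ge\rho_{s+1}\eta/(4\bar N)$.

**Step 3 (decay of impulses).** Fix one scalar $y$-coordinate, and write $I_s$ for its impulses. It obeys

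$$p_s=\beta p_{s-1}+\mu y_s+I_s,\qquad y_{s+1}=y_s-\gamma_sp_s.$$

Define $J_1=\mu$ and

$$\psi_s=1-\gamma_sJ_s,\qquad J_{s+1}=\mu+\frac\beta{\psi_s}J_s,\qquad q_s=p_s-J_sy_s.$$

Substitution makes the system triangular:

$$q_{s+1}=\frac\beta{\psi_s}q_s+I_{s+1},\qquad y_{s+1}=\psi_sy_s-\gamma_sq_s.\tag{11}$$

By induction,

$$\mu\tau_s\le J_s\le\mu\sum_{j=0}^{s-1}(1-a/2)^j\le2\mu\tau_s.$$

Indeed, these bounds at time $s$ give $\gamma_sJ_s\le a/2$, and hence

$$\beta\le\beta/\psi_s\le1-a/2\le\psi_s\le1-\mu\gamma_s\tau_s,$$

which yields the bounds at time $s+1$.

By (11), an impulse at time $s$ contributes at most

$$O(\kappa)\prod_{j=s}^{t}\psi_j\tag{12}$$

to each of $|y_{t+1}|$ and $|p_t|$. The initial value of $y^0$ obeys the same bound with $s=1$, and the dither contributes $O(\kappa^6)$. The same argument applies at earlier times. In particular, all positions, momenta and gradients in the $y$-coordinates are $O(\kappa)$, and $\mu\|y_{t+1}\|\le\kappa^{1/2}$.

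**Step 4 (erasing old records).** No plane in the window of $t+1$ has received an impulse after time $t+1-B$. The plane $y^0$ enters this window only when $t\ge B$. If $B\ge T$, only the dither contributes, and statement 4 follows.

Suppose instead that $B<T$, so $B\ge C_n'\log^2K/a$. Consider a step $s\ge B/2$ with $n\nmid s$. By (7) and Step 3,

$$\|p_s\|\le2\beta^{s-1}+O(\kappa).$$

For large $C_n'$ and $C_1$, clipping is therefore inactive at this step.

Every interval of $B$ steps contains at least $B/4$ such steps. By a Chernoff bound and a union bound, with probability at least $0.99$ their multipliers $\rho_{s+1}$ sum to at least $B/8$ in every such interval within $[T]$. This event does not depend on the order. On it, the product over any $B$ consecutive steps up to time $t$ satisfies

$$\prod_j\psi_j\le\exp\Big(-\frac{\mu\eta B}{32\bar N}\Big)=\exp\Big(-\frac{c_naB}{128\log(200T)}\Big)\le\kappa^5,$$

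provided $C_n'$ is large enough. By (12), the window of $t+1$ has position and momentum $O(\kappa^6)\le\kappa^4$. This proves statement 4.

**Step 5 (conclusion).** Statement 4 at time $t$ and the gradient formulas in Step 1 give

$$p_t^\xi=p_t^*+O(\kappa^3),\qquad p_t^{y^t}=-\kappa\,u(\xi_t/\kappa^2+2\pi i_t/n)+O(\kappa^4).$$

These are the estimates (8), with $\kappa_t=\kappa$ and memory plane $y^t$. By Step 3, the coordinate-wise denominators on this plane are again $\epsilon+O(\kappa)$. Also, $p_s^\zeta=\beta^{s-1}(1+O(\kappa^6))$. The argument following (8) therefore proves statements 1–3 at time $t+1$, once $C_1$ is large enough.

The induction holds with probability at least $0.98$, simultaneously for all orders. Finally, $\Psi$ is nonnegative, does not depend on $(\zeta,\xi)$, and is at most $c$ at $x_0$. Thus the initial gap is at most $\Delta$, and Step 2 of Appendix B shows that Adam stalls. □
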